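\documentclass[12pt, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,times}
\usepackage[left=2.5cm, right=2.5cm, top=3cm]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Cred}{\mathscr{C}}
\newcommand{\clco}{\overline{\operatorname{co}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Id}{\operatorname{Id}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title[Invariant Credal Sets by Least Squares]{Invariant Credal Sets by Least Squares:\\
Short Proofs on Credal Hyperspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Credal sets; imprecise Markov semigroups; Wasserstein contraction;
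theorems of the alternative; monotone iteration}
\subjclass[2020]{Primary 47H10; Secondary 47D07, 60J35, 28A33}

\begin{document}

\begin{abstract}
Let $E$ be a compact metric space carrying a family of Markov semigroups that
contract the Wasserstein distance $W_1$ at a common rate. Caprio, Chen, Chau,
and Muandet proved that the associated Nisio evolution of credal sets contracts
at the same rate and has exactly one invariant credal set. We give an
elementary proof. All the duality it needs comes from minimizing a finite sum of
squares, and the invariant set is given by an explicit monotone limit. The proof
invokes no extension, separation, minimax, or fixed point theorem, and it uses
neither completeness nor compactness of the credal hyperspace. We also give short
proofs of the other three theorems of the same paper, on support coordinates,
endpoint iteration, and uniform asymptotic trapping.
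\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}\label{sec:introduction}

When a probability law is only partly known, the candidates can be collected in
a \emph{credal set}, that is, a nonempty convex set of probability measures that
is closed under weak convergence. When the transition mechanism is also only
partly known, the whole credal set evolves in time, and one asks whether it
settles down.

\citet{source} prove four theorems about credal sets and their dynamics. Their
paper culminates in Theorem~21, which we take as its main theorem: if a family
of Markov semigroups contracts $W_1$ at rate $\lambda$, then the induced credal
evolution is a semigroup, contracts the Hausdorff distance at rate $\lambda$,
and has a unique invariant credal set.

Their proof uses different tools at each of four steps. The evolution is
represented by credal sets through the Hahn-Banach extension theorem and the
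Riesz-Markov theorem. The semigroup law uses separation of convex sets. The
contraction estimate uses H\"ormander's formula in a normed space of signed
measures, together with a description of the dual of that space. The invariant
set comes from completeness of the hyperspace, Banach's fixed point theorem at
one time, and a commutation argument for the other times.

The first three steps all ask for a probability measure that satisfies a system
of linear inequalities. We find it by minimizing the sum of the squared
violations. For the fourth step, it is enough to notice that the maximum of an
evolving observable decreases in time. The only facts about measures and
functions that we import, beyond undergraduate analysis, hold on every compact
metric space: the Borel probability measures form a compact Hausdorff space in
the weak topology \citep{billingsley}, and the Lipschitz functions are uniformly
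dense in the continuous ones. The original proof uses both facts as well.

\textbf{Main Contributions.}
The theorems below are due to \citet{source}. We prove each of them in full,
without using any lemma of that paper.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We derive the required duality between credal sets and upper expectations
from one least squares lemma. The same lemma gives the support coordinate
characterization (their Theorem~6) without the envelope theorem for coherent
previsions. This is done in Section~\ref{sec:duality}.
\item We prove the main theorem (their Theorem~21) in Section~\ref{sec:imsg}.
We include a proof of the properties of the Nisio semigroup, which the original
argument imports, and we need no measurability in time or in the model
parameter.
\item We obtain endpoint iteration and uniform trapping (their Theorems~15
and~18) from one lemma on distance functions. No estimate on convex hulls is
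needed. This is done in Section~\ref{sec:order}, which is independent of
Sections~\ref{sec:duality} and~\ref{sec:imsg} apart from notation.
\end{enumerate}

\section{Related Work}\label{sec:related}

The individual ideas we use have precedents, which we record here. Our
contribution is the reduction of the four theorems to these ideas.

\textbf{Systems of Inequalities.}
Lemma~\ref{lem:squares} is a classical theorem of the alternative, of the kind
proved by \citet{fgh}. Its proof is a form of the nearest point argument in
\citet{vnm}. Sums of squared violations appear in the treatment of matrix games
by \citet{brown}; see also \citet{nikaido}.

\textbf{Support Functionals.}
Lemma~\ref{lem:duality}(a) is a version of the envelope theorem of
\citet{walley}, normally proved with Hahn-Banach. Lemma~\ref{lem:duality}(b) is
the substantial half of the formula of \citet{hormander} for the Hausdorff
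distance. For convex sets of probability measures and $W_1$, the closest
treatment we know is that of \citet[Theorems~2.7 and~3.1]{lilin}, who deduce the
formula from Sion's minimax theorem. Here each of the two statements amounts to
choosing a cone in Lemma~\ref{lem:squares}.

\textbf{Imprecise Markov Chains and Semigroups.}
The construction by partitions is due to \citet{nisio}. Our proof of
Lemma~\ref{lem:nisio} follows \citet[Theorem~2.5]{nendel}, shortened by Dini's
theorem. On finite state spaces, invariant upper expectations are obtained as
limits by \citet{decooman}, and \citet{skulj} obtains the least committal one as
the monotone limit started from the vacuous model. We use this last device in
continuous time. Ergodic limits at the level of observables are established
under Wasserstein contraction by \citet{imsg}, and under a weighted oscillation
contraction by \citet{zhao}.

\textbf{Hyperspaces and Monotone Iteration.}
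Identifying a closed set with its distance function is standard \citep{beer},
and Lemma~\ref{lem:selection} is Blaschke's selection theorem with its
Arzel\`a-Ascoli proof. Convergence of monotone sequences in compact ordered
spaces, and iteration from the ends of an order interval, are also classical
\citep{nachbin,amann}.

\section{Credal Sets: Least Squares and Support Functionals}\label{sec:duality}

Let $X$ be a nonempty compact metric space. We write $\Prob(X)$ for its Borel
probability measures with the weak topology, and $\Cred_X$ for the nonempty
closed convex subsets of $\Prob(X)$. These subsets are compact. For $f\in C(X)$
and $\mathcal K\in\Cred_X$, put
\[
 \mu f\coloneqq\int_X f\,\mathrm d\mu,
 \qquad
 h_{\mathcal K}(f)\coloneqq\max_{\mu\in\mathcal K}\mu f.
\]
In particular, $h_{\Prob(X)}(f)=\max_X f$. A \emph{convex cone} is a nonempty
set closed under linear combinations with nonnegative coefficients.

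\begin{lemma}[Least Squares]\label{lem:squares}
Let $\mathcal K\in\Cred_X$, and let $G\subseteq C(X)$ be a convex cone on which
$h_{\mathcal K}\geq0$. Then some $\mu\in\mathcal K$ satisfies $\mu g\geq0$ for
all $g\in G$.
\end{lemma}

\begin{proof}
Each condition $\mu g\geq0$ is closed and $\mathcal K$ is compact, so it
suffices to treat finitely many $g_1,\ldots,g_m\in G$. Write
$x^-=\max\{-x,0\}$, and let $\mu$ minimize
$\Phi(\nu)\coloneqq\sum_i\bigl((\nu g_i)^-\bigr)^2$ over $\mathcal K$. Put
$s_i=(\mu g_i)^-$ and $g=\sum_is_ig_i\in G$. The derivative of $(x^-)^2$ is
$-2x^-$, so for every $\nu\in\mathcal K$,
\[
 0\leq\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0^+}
 \Phi\bigl((1-\tau)\mu+\tau\nu\bigr)=2(\mu g-\nu g).
\]
Hence $0\leq h_{\mathcal K}(g)=\mu g=-\sum_is_i^2$, and every $s_i$ is zero.
\end{proof}

Let $\Lip(X)$ be the space of real Lipschitz functions, let $\Lip(f)$ be the
Lipschitz constant of $f$, and let
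\[
 W_1(\mu,\nu)\coloneqq\sup_{\Lip(f)\leq1}(\mu f-\nu f).
\]
This is a metric on $\Prob(X)$, since $\Lip(X)$ is dense in $C(X)$.

\begin{definition}[Upper Expectations and Upper Operators]
A map $H:\Lip(X)\to\mathbb R$ is an \emph{upper expectation} if it is monotone,
subadditive, positively homogeneous, and preserves constants. A self-map of
$\Lip(X)$ with these four properties is an \emph{upper operator}. For an upper
expectation $H$, put
\[
 \mathcal M(H)\coloneqq
 \{\mu\in\Prob(X):\mu f\leq Hf\text{ for all }f\in\Lip(X)\}.
\]
\end{definition}

Both kinds of map satisfy $Hf-Hg\leq H(f-g)\leq\max_X(f-g)$. They are therefore
nonexpansive in the supremum norm, and $H(f+c)=Hf+c$ for constants $c$.

\begin{lemma}[Duality]\label{lem:duality}
The following are true.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $H$ is an upper expectation, then $\mathcal M(H)\in\Cred_X$ and
$h_{\mathcal M(H)}=H$ on $\Lip(X)$.
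\item Let $\mathcal K\in\Cred_X$, $\mu\in\Prob(X)$, and $r\geq0$. If
$\mu f\leq h_{\mathcal K}(f)+r\Lip(f)$ for all $f\in\Lip(X)$, then
$W_1(\mu,\nu)\leq r$ for some $\nu\in\mathcal K$. In particular, the case $r=0$
gives $\mathcal M(h_{\mathcal K})=\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\mathcal M(H)$ is closed and convex, so it suffices to find, for
each $f_0\in\Lip(X)$, some $\mu\in\mathcal M(H)$ with $\mu f_0\geq Hf_0$.
Subtracting a constant, assume $Hf_0=0$. Consider the convex cone
\[
 G=\{sf_0-f:\ s\geq0,\ f\in\Lip(X),\ Hf\leq0\}.
\]
For $g=sf_0-f\in G$ we have $0=H(sf_0)\leq Hg+Hf\leq\max_Xg$. By
Lemma~\ref{lem:squares}, some $\mu\in\Prob(X)$ is nonnegative on $G$. This
measure is as required, because $G$ contains $f_0$ and every function $Hf-f$.

(b) By hypothesis, $h_{\mathcal K}\geq0$ on the convex cone
\[
 G=\{g\in\Lip(X):\ \mu g\geq r\Lip(g)\}.
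\]
By Lemma~\ref{lem:squares}, some $\nu\in\mathcal K$ is nonnegative on $G$. If
$\Lip(f)\leq1$, then $f-\mu f+r\in G$, and so $\mu f-\nu f\leq r$.
\end{proof}

This is all the convex analysis that the main theorem needs. Before turning to
it, we note that a third choice of cone proves Theorem~6 of \citet{source}.

\begin{theorem}[Support Coordinates]\label{thm:coordinates}
Let $(u_n)_{n\geq1}$ be dense in $C(X)$. For a real sequence
$a=(a_n)_{n\geq1}$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Some $\mathcal P\in\Cred_X$ has $h_{\mathcal P}(u_n)=a_n$ for all $n$.
\item For all $m\geq0$, all indices $n_0,\ldots,n_m$, and all
$s_0,\ldots,s_m\geq0$,
\[
 \max_X\Bigl[\,\sum_{i=1}^ms_i(a_{n_i}-u_{n_i})-s_0(a_{n_0}-u_{n_0})\Bigr]\geq0.
\]
\end{enumerate}
When they hold, the only such $\mathcal P$ is
$\mathcal P_a\coloneqq\{\mu\in\Prob(X):\mu u_n\leq a_n\text{ for all }n\}$.
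\end{theorem}

\begin{proof}
Let $G_k$ be the convex cone generated by $u_k-a_k$ and all the functions
$a_n-u_n$. Condition (ii) says that $\max_Xg\geq0$ for all $k$ and all
$g\in G_k$. Under (i), a maximizer of $\mu u_k$ over $\mathcal P$ is nonnegative
on $G_k$, which gives (ii). Under (ii), Lemma~\ref{lem:squares} gives for each
$k$ a probability measure $\mu$ that is nonnegative on $G_k$. This means that
$\mu\in\mathcal P_a$ and $\mu u_k=a_k$, so the closed convex set $\mathcal P_a$
satisfies (i). Any $\mathcal P$ as in (i) has $h_{\mathcal P}=h_{\mathcal P_a}$
by density, and then $\mathcal P=\mathcal P_a$ by Lemma~\ref{lem:duality}(b).
\end{proof}

\section{The Invariant Credal Set of an Imprecise Markov Semigroup}
\label{sec:imsg}

Let $E$ be a nonempty compact metric space and $\Theta$ any nonempty set. For
each $\theta\in\Theta$, let $(P_t^\theta)_{t\geq0}$ be a semigroup of Markov
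kernels on $E$, with $P_0^\theta=\Id$. Assume that, for some $\lambda>0$,
\begin{equation}\label{eq:hypothesis}
 W_1(\mu P_t^\theta,\nu P_t^\theta)\leq e^{-\lambda t}W_1(\mu,\nu)
 \qquad\text{for all }\mu,\nu\in\Prob(E),\ \theta\in\Theta,\ t\geq0.
\end{equation}

\subsection{The Nisio Evolution}

For $f\in\Lip(E)$ and a partition $\pi=(0=t_0<\cdots<t_n=t)$, define pointwise
\[
 U_tf\coloneqq\sup_{\theta}P_t^\theta f,
 \qquad
 U_t^\pi f\coloneqq U_{t_n-t_{n-1}}\cdots U_{t_1-t_0}f,
 \qquad
 \mathcal T_tf\coloneqq\sup_\pi U_t^\pi f.
\]
Thus $\mathcal T_0=\Id$. \citet{source} take the next lemma from \citet{imsg}.
We prove it to keep the argument self-contained.

\begin{lemma}[Nisio Semigroup]\label{lem:nisio}
Each $\mathcal T_t$ is an upper operator with
$\Lip(\mathcal T_tf)\leq e^{-\lambda t}\Lip(f)$, and
$\mathcal T_{s+t}=\mathcal T_s\mathcal T_t$ for all $s,t\geq0$.
\end{lemma}

\begin{proof}
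By \eqref{eq:hypothesis} for Dirac masses, $P_t^\theta$ is an upper operator
with $\Lip(P_t^\theta f)\leq e^{-\lambda t}\Lip(f)$. These properties survive
pointwise suprema, and they survive compositions when the times are added. They
therefore hold for $U_t$, $U_t^\pi$, and $\mathcal T_t$.

Since $P_s^\theta P_t^\theta f\leq U_sU_tf$, we have $U_{s+t}f\leq U_sU_tf$. So
$U_t^\pi f$ increases under refinement of $\pi$, and by Dini's theorem this net
converges uniformly to $\mathcal T_tf$. Every partition of $[0,s+t]$ has a
refinement containing $t$. Hence, with $\sigma$ and $\pi$ ranging over
partitions of $[0,s]$ and $[0,t]$,
\[
 \mathcal T_{s+t}f
 =\sup_\sigma\sup_\pi U_s^\sigma U_t^\pi f
 =\sup_\sigma U_s^\sigma\mathcal T_tf
 =\mathcal T_s\mathcal T_tf.
\]
The middle equality holds because $U_s^\sigma$ is monotone and nonexpansive.
\end{proof}

For $\mathcal P\in\Cred_E$, the composition $h_{\mathcal P}\circ\mathcal T_t$ is
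an upper expectation. The induced credal evolution is
\[
 \mathfrak N_t(\mathcal P)\coloneqq\mathcal M(h_{\mathcal P}\circ\mathcal T_t).
\]
\citet{source} extend $\mathcal T_t$ continuously to $C(E)$ and impose
$\mu f\leq h_{\mathcal P}(\mathcal T_tf)$ for all $f\in C(E)$. That defines the
same set, since both sides are continuous in $f$ and $\Lip(E)$ is dense.

\subsection{Contraction and Equilibrium}

Write $d_{H,1}$ for the Hausdorff distance associated with $W_1$. We can now
prove Theorem~21 of \citet{source}.

\begin{theorem}[Invariant Credal Set]\label{thm:main}
Under \eqref{eq:hypothesis}, the following hold for all $s,t\geq0$ and all
$\mathcal P,\mathcal Q\in\Cred_E$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\mathfrak N_t$ maps $\Cred_E$ into itself, $\mathfrak N_0=\Id$, and
$\mathfrak N_{s+t}=\mathfrak N_t\circ\mathfrak N_s$.
\item $d_{H,1}\bigl(\mathfrak N_t(\mathcal P),\mathfrak N_t(\mathcal Q)\bigr)
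\leq e^{-\lambda t}d_{H,1}(\mathcal P,\mathcal Q)$.
\item Exactly one $\mathcal K_\star\in\Cred_E$ is fixed by every
$\mathfrak N_t$, and
\[
 d_{H,1}\bigl(\mathfrak N_t(\mathcal P),\mathcal K_\star\bigr)
 \leq e^{-\lambda t}d_{H,1}(\mathcal P,\mathcal K_\star).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:duality}(a), $\mathfrak N_t(\mathcal P)$ is a credal set
with support functional $h_{\mathcal P}\circ\mathcal T_t$. Hence
$\mathfrak N_t(\mathfrak N_s(\mathcal P))
=\mathcal M(h_{\mathcal P}\circ\mathcal T_s\circ\mathcal T_t)
=\mathfrak N_{s+t}(\mathcal P)$. By Lemma~\ref{lem:duality}(b),
$\mathfrak N_0(\mathcal P)=\mathcal M(h_{\mathcal P})=\mathcal P$.

(b) Let $\delta=d_{H,1}(\mathcal P,\mathcal Q)$. The definitions of $W_1$ and
$d_{H,1}$ give
\begin{equation}\label{eq:easy}
 h_{\mathcal P}(g)\leq h_{\mathcal Q}(g)+\delta\Lip(g),
 \qquad g\in\Lip(E).
\end{equation}
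So for $\mu\in\mathfrak N_t(\mathcal P)$ and $f\in\Lip(E)$,
\[
 \mu f\leq h_{\mathcal P}(\mathcal T_tf)
 \leq h_{\mathfrak N_t(\mathcal Q)}(f)+\delta e^{-\lambda t}\Lip(f).
\]
By Lemma~\ref{lem:duality}(b), $\mu$ lies within $\delta e^{-\lambda t}$ of
$\mathfrak N_t(\mathcal Q)$. Now exchange $\mathcal P$ and $\mathcal Q$.

(c) Since $\mathcal T_sg\leq\max_Eg$ for all $g$, the number
$\max_E\mathcal T_tf$ is nonincreasing in $t$. It is at least $\min_Ef$, so we
may define
\begin{equation}\label{eq:limit}
 Rf\coloneqq\lim_{t\to\infty}\max_E\mathcal T_tf,
 \qquad
 \mathcal K_\star\coloneqq\mathcal M(R).
\end{equation}
As a pointwise limit of upper expectations, $R$ is an upper expectation, and
$R\circ\mathcal T_s=R$ by the semigroup law. Lemma~\ref{lem:duality}(a) gives
$\mathcal K_\star\in\Cred_E$ and $h_{\mathcal K_\star}=R$, so
$\mathfrak N_s(\mathcal K_\star)=\mathcal M(R\circ\mathcal T_s)=\mathcal K_\star$.
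The estimate is (b) with $\mathcal Q=\mathcal K_\star$. For an invariant
$\mathcal P$ it forces $d_{H,1}(\mathcal P,\mathcal K_\star)=0$. Then
$h_{\mathcal P}=R$ by \eqref{eq:easy} and symmetry, and
$\mathcal P=\mathcal M(h_{\mathcal P})=\mathcal K_\star$.
\end{proof}

The explicit formula \eqref{eq:limit} has two further consequences.

\begin{remark}[The Robust Ergodic Limit]
The number $h_{\mathcal K_\star}(f)=Rf=R(\mathcal T_tf)$ lies between the minimum
and the maximum of $\mathcal T_tf$. Therefore
\[
 \|\mathcal T_tf-h_{\mathcal K_\star}(f)\|_\infty
 \leq\operatorname{diam}(E)\,e^{-\lambda t}\Lip(f),
\]
which is the estimate in Corollary~21.1 of \citet{source}.
\end{remark}

\begin{remark}[Existence Does Not Need Contraction]
The sign of $\lambda$ entered the proof only in the uniqueness step. If
\eqref{eq:hypothesis} holds with any real $\lambda$, then $\mathcal K_\star$ is
still invariant, and it is the greatest invariant credal set. Indeed, an
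invariant $\mathcal P$ has
$h_{\mathcal P}(f)=h_{\mathcal P}(\mathcal T_tf)\leq\max_E\mathcal T_tf$ for all
$t$, so $h_{\mathcal P}\leq R$.
\end{remark}

\section{Order Intervals, Endpoint Iteration, and Envelopes}\label{sec:order}

We turn to the two theorems of \citet{source} on maps that are monotone under
inclusion. Let $X$ be compact metric, let $(v_j)_{j\geq1}$ be dense in the closed
unit ball of $C(X)$, and put
\[
 \rho(P,Q)\coloneqq\sum_{j\geq1}2^{-j-1}|Pv_j-Qv_j|.
\]
This metric is jointly convex and bounded by $1$. It is weakly continuous on the
compact space $\Prob(X)$, so it induces the weak topology. Let $d_H$ be its
Hausdorff metric. Fix credal sets $\mathcal A\subseteq\mathcal B$, and let
$[\mathcal A,\mathcal B]$ consist of the credal sets between them.

\subsection{Distance Functions and Extremal Fixed Points}

For $\mathcal K\in[\mathcal A,\mathcal B]$ and $P\in\mathcal B$, put
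$\varphi_{\mathcal K}(P)\coloneqq\min_{Q\in\mathcal K}\rho(P,Q)$. The function
$\varphi_{\mathcal K}:\mathcal B\to[0,1]$ is $1$-Lipschitz and has zero set
$\mathcal K$. It is convex, as one sees by mixing nearest points. Moreover,
\begin{equation}\label{eq:dictionary}
 \mathcal K\subseteq\mathcal L\iff\varphi_{\mathcal K}\geq\varphi_{\mathcal L},
 \qquad
 d_H(\mathcal K,\mathcal L)=\|\varphi_{\mathcal K}-\varphi_{\mathcal L}\|_\infty.
\end{equation}
In the second formula, ``$\geq$'' is the triangle inequality, and ``$\leq$''
follows by evaluating on $\mathcal K\cup\mathcal L$. By \eqref{eq:dictionary},
inclusions pass to Hausdorff limits.

\begin{lemma}[Selection]\label{lem:selection}
Every sequence $(\mathcal K_n)$ in $[\mathcal A,\mathcal B]$ has a subsequence
converging in $[\mathcal A,\mathcal B]$. If the sequence is monotone, it
converges.
\end{lemma}

\begin{proof}
By Arzel\`a-Ascoli, a subsequence of $\varphi_n\coloneqq\varphi_{\mathcal K_n}$
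converges uniformly to a nonnegative, convex, $1$-Lipschitz function $\varphi$
that vanishes on $\mathcal A$. Its zero set $\mathcal K$ therefore belongs to
$[\mathcal A,\mathcal B]$, and $\varphi\leq\varphi_{\mathcal K}$. Given
$P\in\mathcal B$, let $Q_n\in\mathcal K_n$ be nearest to $P$, and pass to a
further subsequence with $Q_n\to Q$. Then $\varphi(Q)=\lim\varphi_n(Q_n)=0$, so
\[
 \varphi_{\mathcal K}(P)\leq\rho(P,Q)=\lim\varphi_n(P)=\varphi(P).
\]
Thus $\varphi=\varphi_{\mathcal K}$, and \eqref{eq:dictionary} gives the first
claim. The second follows because a monotone sequence of functions with a
uniformly convergent subsequence converges uniformly.
\end{proof}

\begin{theorem}[Iteration from the Endpoints]\label{thm:endpoint}
Let $F$ be an inclusion-monotone, $d_H$-continuous self-map of
$[\mathcal A,\mathcal B]$. Then $F^n(\mathcal A)$ increases, $F^n(\mathcal B)$
decreases, and they converge in $d_H$ to the least and the greatest fixed point
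of $F$, respectively.
\end{theorem}

\begin{proof}
Applying $F^n$ to $\mathcal A\subseteq F(\mathcal A)$ and
$F(\mathcal B)\subseteq\mathcal B$ shows that the sequences are monotone. They
converge by Lemma~\ref{lem:selection}, and the limits are fixed by continuity.
Any fixed point $\mathcal P$ satisfies
$F^n(\mathcal A)\subseteq\mathcal P\subseteq F^n(\mathcal B)$, so it lies between
the limits.
\end{proof}

\subsection{Changing Update Maps}

Let $(F_e)_{e\in\mathcal E}$ be a nonempty family of inclusion-monotone
self-maps of $[\mathcal A,\mathcal B]$. An \emph{orbit} is a sequence
$\mathcal P_n=F_{e_n}(\mathcal P_{n-1})$, where
$\mathcal P_0\in[\mathcal A,\mathcal B]$ and the indices $e_n\in\mathcal E$ are
arbitrary. The interval is stable under intersections and under closed convex
hulls of unions, so the envelopes
\[
 F_\wedge(\mathcal P)\coloneqq\bigcap_{e}F_e(\mathcal P),
 \qquad
 F_\vee(\mathcal P)\coloneqq\clco\bigcup_{e}F_e(\mathcal P)
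\]
are also inclusion-monotone self-maps of it. Put
$\mathcal L_n=F_\wedge^n(\mathcal A)$ and $\mathcal U_n=F_\vee^n(\mathcal B)$.

\begin{theorem}[Uniform Trapping]\label{thm:trapping}
Suppose that $F_\wedge$ and $F_\vee$ are $d_H$-continuous. Then $\mathcal L_n$
converges to the least fixed point $\mathcal L_\star$ of $F_\wedge$, and
$\mathcal U_n$ to the greatest fixed point $\mathcal U_\star$ of $F_\vee$. Every
orbit has a cluster point, all its cluster points lie in
$[\mathcal L_\star,\mathcal U_\star]$, and for all $n\geq0$,
\[
 \inf_{\mathcal Q\in[\mathcal L_\star,\mathcal U_\star]}
 d_H(\mathcal P_n,\mathcal Q)
 \leq\varepsilon_n\coloneqq
 \max\{d_H(\mathcal L_n,\mathcal L_\star),d_H(\mathcal U_n,\mathcal U_\star)\}.
\]
The numbers $\varepsilon_n$ tend to zero and do not depend on the orbit.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:endpoint} gives the two limits, and hence $\varepsilon_n\to0$.
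Since $F_\wedge(\mathcal P)\subseteq F_e(\mathcal P)\subseteq F_\vee(\mathcal P)$
and all these maps are monotone, induction gives
$\mathcal L_n\subseteq\mathcal P_n\subseteq\mathcal U_n$. Cluster points exist by
Lemma~\ref{lem:selection}, and passing to the limit places each of them between
$\mathcal L_\star$ and $\mathcal U_\star$. In particular,
$\mathcal L_\star\subseteq\mathcal U_\star$. The set
\[
 \mathcal R_n\coloneqq
 \{Q\in\mathcal U_\star:\varphi_{\mathcal P_n}(Q)\leq\varepsilon_n\}
\]
is closed and convex. It contains $\mathcal L_\star$, because
$\varphi_{\mathcal P_n}\leq\varphi_{\mathcal L_n}\leq\varepsilon_n$ there. So
$\mathcal R_n\in[\mathcal L_\star,\mathcal U_\star]$. Its points lie within
$\varepsilon_n$ of $\mathcal P_n$ by definition. Conversely, each point of
$\mathcal P_n\subseteq\mathcal U_n$ lies within $\varepsilon_n$ of a point of
$\mathcal U_\star$, which then belongs to $\mathcal R_n$. Hence
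$d_H(\mathcal P_n,\mathcal R_n)\leq\varepsilon_n$.
\end{proof}

\begin{remark}[No Convex Hull Is Needed]
The set $\mathcal R_n$ already appears in the proof of \citet{source}, who go on
to form $\clco(\mathcal L_\star\cup\mathcal R_n)$ and to control it with a lemma
on closed convex hulls. The argument above shows that this hull is
$\mathcal R_n$ itself.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The main theorem of \citet{source} follows from two elementary observations. A
measure that minimizes the sum of squared violations of a system of
inequalities satisfies the whole system, provided every nonnegative combination
of the inequalities can be satisfied. This gives the credal semigroup and its
contraction rate. The maximum of $\mathcal T_tf$ is nonincreasing in time, and
its limit is the support functional of the invariant credal set. Compactness of
the hyperspace enters only in the two order theorems, where it reduces to the
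Arzel\`a-Ascoli theorem for convex distance functions.

\end{document}
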